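# Who Does the Work? Equilibrium Divisions of Labor in Discrete-Time Breakthrough Bandit Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the work can be divided when $n$ identical agents privately allocate time to an exponential bandit in discrete time, starting from a prior strictly between the single-agent cutoff and one. Hu and Zou (2025) state that this game has only one equilibrium, which is symmetric. We show that the equilibrium set always has dimension $n-1$. Under an explicit bound on the stakes, every division of the single-agent experimentation time arises in exactly one equilibrium. The bound is necessary if this is to hold at every prior. Under a stronger bound, which keeps everyone below full time, the symmetric equilibrium is the slowest and has the lowest total payoff, while a lone worker is the fastest and gives the highest. Total payoff is nevertheless not monotone in inequality: under the same bound, if one of three or more agents does nearly all the work, it is best that the others share the rest equally.

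**Keywords:** Strategic experimentation, Hidden actions, Discrete time, Exponential bandit, Equilibrium multiplicity, Majorization.

**JEL Classification:** C73, D83, H41, O32

## 1 Introduction

A team that pursues an uncertain discovery must settle how much work to do, how fast to do it, and who does it. When effort is hidden and the discovery benefits everyone, all three are determined in equilibrium. This paper studies the third decision and its effect on the other two.

We use the breakthrough bandit of Hu and Zou (2025). Each period, agents divide their time between a safe arm and a risky arm of unknown quality. Hu and Zou show that a lone agent never stops experimenting before a breakthrough, although the total time $A$ that he plans to spend is finite. In their symmetric equilibrium, each of $n$ agents plans to spend $A/n$. Which other divisions of $A$ can be sustained, and does the division matter?

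Their Theorem 3 asserts that no asymmetric equilibrium exists. That assertion is incorrect. An agent who expects to work hard tomorrow gains more from a breakthrough today, because it spares him that work. Unequal workloads can therefore enforce themselves. We show that all equilibria are pure and plan the same total time $A$, but that they form a set of dimension $n-1$ (Theorem 1).

Our main result identifies this set under a bound on the stakes. Every division of $A$ is then the outcome of exactly one equilibrium, so the equilibrium set is a simplex (Theorem 2). The bound holds, for example, whenever the good arm is worth at most twice the safe arm. We give a necessary and sufficient condition for the conclusion to hold at all priors.

We then compare divisions under a stronger bound, which ensures that nobody works full time. Equal division maximizes the payoff of the worst-off agent, but it minimizes total payoff and the probability of a breakthrough by every date. Giving all the work to one agent maximizes both (Theorem 3). One might infer that concentrating the work always helps. Among agents who start late enough, the opposite is true (Theorem 4). If one agent does nearly everything, the best arrangement has equal followers and the worst has a single deputy.

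Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 describes the equilibria, and Section 5 ranks them. Section 6 concludes. Longer proofs are in the Appendix.

## 2 Related Literature

The model, the symmetric equilibrium, its first-order recursion, and the observation that beliefs approach the single-agent cutoff without reaching it are due to Hu and Zou (2025). Because we contradict part of their Theorem 3, we prove everything we use.

The closest other work is Bonatti and Hörner (2011), who study hidden effort in continuous time. They show that free riding changes the timing of effort but not its total. They also describe asymmetric equilibria in which agents join one after another, and they note a conflict between efficiency and fairness. The staggered entry in Theorem 2 and the ranking of the two extremes in Theorem 3 are discrete-time counterparts of those ideas. To our knowledge, three results are new: the dimension theorem with unrestricted stakes, the bijection with workloads together with its sharp condition, and the reversal in Theorem 4.

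With observable actions, Keller et al. (2005) construct asymmetric equilibria that improve on the symmetric one, and Hörner et al. (2022) study how far non-Markovian equilibria overcome free riding. With binary actions and public outcomes in discrete time, equilibrium pins down the amount of experimentation but need not pin down its timing (Heidhues et al. (2015); Renault et al. (2025)). Agents in those games can react to one another's choices, which they cannot do here.

Our workloads resemble the resource stocks in Loury (1986), except that nothing physical fixes them. The shooting and comparison arguments adapt standard ideas for monotone dynamical systems (e.g., Hirsch (1988)).

## 3 The Basic Model

There are $n\ge2$ agents, with discount factor $\delta\in(0,1)$. In each period $t=1,2,\dots$ until a breakthrough, agent $i$ gives a fraction $\kappa_{i,t}\in[0,1]$ of his time to the risky arm and earns $(1-\kappa_{i,t})\ell$ from the safe arm, where $\ell>0$. The risky arm is good with prior probability $\eta_0$. A bad arm never yields a breakthrough. A good arm yields one in period $t$ with probability $1-\exp(-\lambda\sum_i\kappa_{i,t})$, where $\lambda>0$. A breakthrough is public, ends the game, and gives each agent $G=\gamma\ell/(1-\delta)$ as of the next period.

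Allocations are hidden, so a pure strategy is a sequence of allocations to be followed until a breakthrough. By equilibrium we mean Nash equilibrium, with independent randomization allowed. Put

$$c=\lambda(\gamma-1),\qquad \beta=\delta c-(1-\delta),\qquad \eta_{\min}=\frac{1-\delta}{\delta c}.$$

**Assumption 1** $\beta>0$ *and* $\eta_{\min}<\eta_0<1$.

Call $x_{i,t}=\lambda\kappa_{i,t}\in[0,\lambda]$ the *effort* of agent $i$, and let $k_t=\sum_i x_{i,t}$. The odds that the arm is good start at $q_0=\eta_0/(1-\eta_0)$ and follow $q_t=q_{t-1}e^{-k_t}$. The odds at $\eta_{\min}$ are $q^*=(1-\delta)/\beta$. The effort still needed to reach this cutoff is

$$R_t=\ln(q_t/q^*)=R_{t-1}-k_t .$$

Thus $R_0=\lambda A$, where $A$ is the single-agent planned time in Hu and Zou (2025). The *workload* of agent $i$ is $w_i=\sum_t x_{i,t}$. The set of *divisions* is

$$\mathcal W=\Big\{w\in\mathbb R^n_+:\ \sum_i w_i=R_0\Big\}.$$

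The probability of no breakthrough in the first $t$ periods is $S_t=(1-\eta_0)(1+q_t)$. Agent $i$ receives $\sum_t\delta^{t-1}[S_{t-1}(1-\kappa_{i,t})\ell+\delta(S_{t-1}-S_t)G]$. Summation by parts turns this into $G-(1-\eta_0)(\ell/\lambda)C_i$, where

$$C_i=\sum_{t\ge1}\delta^{t-1}(1+q_{t-1})(c+x_{i,t}). \tag{1}$$

Each agent therefore minimizes his cost $C_i$, which is continuous on the compact product space of pure profiles.

Some results require one of the following bounds:

$$\text{Condition I:}\qquad \delta\lambda(\gamma-1)-\frac{1-\delta}{\eta_0}\le e^\lambda-1,$$

$$\text{Condition II:}\qquad \delta\lambda\gamma-\frac{1-\delta}{\eta_0}\le e^\lambda-1.$$

Condition II implies Condition I, and both hold when $\eta_0$ is close to $\eta_{\min}$. Condition II holds at every prior if $\delta(1+\lambda\gamma)\le e^\lambda$, the restriction used in Proposition 4 of Hu and Zou (2025). With

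$$\rho(R)=\beta(1-e^{-R}),$$

the two conditions read $\rho(R_0)\le e^\lambda-1$ and $\rho(R_0)+\delta\lambda\le e^\lambda-1$.

### 3.1 Basic properties of best replies

For a pure profile, define the marginal gain $g_{i,t}$ by

$$q_{t-1}g_{i,t}=-\delta^{1-t}\frac{\partial C_i}{\partial x_{i,t}}=\sum_{s>t}\delta^{s-t}q_{s-1}(c+x_{i,s})-1-q_{t-1}. \tag{2}$$

Let $P(u)=\min\{\lambda,\max\{0,u\}\}$. A deviator holds a private belief, so deviations in several periods must be considered together. The next lemma does this.

**Lemma 1** *Against any strategies of the others, pure or mixed, an agent has a unique best reply, and it is pure. A pure profile is an equilibrium if and only if*

$$x_{i,t}=P(x_{i,t}+g_{i,t})\quad\text{for all } i,t, \tag{3}$$

*that is, $x_{i,t}=\lambda$ when $g_{i,t}>0$ and $x_{i,t}=0$ when $g_{i,t}<0$.*

**Proof.** See Appendix. ■

For $t\geq1$, define the *pace*

$$m_{t+1}=\frac{e^{k_t}-1-\rho(R_t)}{\delta}. \tag{4}$$

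Since $\delta(1+c)=1+\beta$ and $(1-\delta)/q_t=\beta e^{-R_t}$, equation (2) gives

$$q_{t-1}g_{i,t}=\delta q_t(x_{i,t+1}-m_{t+1})+\delta q_tg_{i,t+1}. \tag{5}$$

The sequence $q_{t-1}g_{i,t}$ is bounded, so iteration yields

$$q_{t-1}g_{i,t}=\sum_{s>t}\delta^{s-t}q_{s-1}(x_{i,s}-m_s). \tag{6}$$

An agent thus wants to work today if he expects, on average, to work above the pace later.

### 3.2 Two laws of motion

In equilibrium, (3) and (5) determine the evolution of the desired effort $u_{i,t}=x_{i,t}+g_{i,t}$. Desired effort that is not exerted is carried forward with the interest factor $e^{k_t}/\delta$. We also need the same system without interest.

**Definition 1** *For $\theta\in\{0,1\}$, the **$\theta$-path** from $u_1\in\mathbb R^n$ is generated by*

$$x_{i,t}=P(u_{i,t}),\qquad h_{i,t}=u_{i,t}-x_{i,t},\qquad u_{i,t+1}=m_{t+1}+(e^{k_t}/\delta)^{\theta}\,h_{i,t}. \tag{7}$$

*It **overshoots** if $R_t<0$ for some $t$. It **stalls** if, for some $t$, $R_t>0$ and $u_{i,t}<0$ for all $i$. Otherwise it is **balanced**.*

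Write $\mathbf 1=(1,\dots,1)$.

**Lemma 2** *Fix $\theta\in\{0,1\}$.*

*(i) The initial vectors that overshoot and those that stall form disjoint open sets. For every $\zeta\in\mathbb R^n$, the path from $\zeta+\mu\mathbf 1$ stalls for sufficiently negative $\mu$ and overshoots for sufficiently large $\mu$. Hence it is balanced for some $\mu$. On a stalling path effort eventually ceases, and on an overshooting path $R_t\to-\infty$.*

*(ii) On a balanced path, $R_t>0$, $k_t>0$ and $m_{t+1}<\lambda$ for all $t\geq 1$. Moreover, $R_t\to0$, $\max_iu_{i,t}\to0$, and $\sum_t|m_t|<\infty$. Under Condition I, also $m_{t+1}>0$ for all $t\geq 1$.*

*(iii) Two balanced paths with $u_1\le u'_1$ have the same efforts, provided that either $\theta=0$ or $1+h_{i,t}\ge0$ along the first path.*

**Proof.** See Appendix. ■

**Lemma 3** *(i) Every equilibrium, with $u=x+g$, is a balanced 1-path on which $1+h_{i,t}>0$.*

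*(ii) A balanced 1-path on which $u_{1,t}=\dots=u_{n,t}$ at some date is an equilibrium, and $h=g$ along it.*

**Proof.** (i) By (3) and (5), an equilibrium is a 1-path. If it overshot, then $q_t\to0$ and (2) would give $q_{t-1}g_{i,t}\to-1$. Effort would then cease, contradicting $q_t\to0$. If it stalled, the odds would eventually be constant at some $q>q^*$. Then (2) would give $qg_{i,t}=q/q^*-1>0$ at zero effort, contradicting (3). So the path is balanced and $q_t>q^*$ throughout. By (2),

$$q_{t-1}(1+g_{i,t})\ge \frac{\delta cq^*}{1-\delta}-1=q^*>0.$$

(ii) The coordinates remain equal, so they tend to zero by Lemma 2(ii). Hence $h$ is bounded. By (7), it satisfies (5) in place of $g$. Iterating and comparing with (6) gives $h=g$, so (3) holds. ■

## 4 Equilibrium Divisions

Let $\mathcal E$ denote the set of equilibria. For a pure profile $x$ and $i<n$, define

$$D_i(x)=\sum_{t\ge1}\delta^{t-1}\frac{q_{t-1}}{q_0}(x_{i,t}-x_{n,t}).$$

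This is the expected discounted effort of agent $i$ in excess of that of agent $n$, given that the arm is good. Our first theorem needs only Assumption 1.

**Theorem 1** *Every equilibrium is pure, has $k_t>0$ for all $t$, and has workloads in $\mathcal W$. The map $D$ is a homeomorphism from $\mathcal E$ onto a compact subset of $\mathbb R^{n-1}$ that contains a neighborhood of the origin. The origin corresponds to the unique symmetric equilibrium.*

**Proof.** The first sentence follows from Lemmas 1, 2(ii) and 3(i). By (6), $D_i(x)=u_{i,1}-u_{n,1}$. If two equilibria have the same $D$, their initial vectors differ by a multiple of $\mathbf 1$, so they coincide by Lemma 2(iii). Since $\mathcal E$ is compact and $D$ is continuous, $D$ is a homeomorphism onto its image.

By Lemma 2(i), the 1-path from some $\mu^*\mathbf 1$ is balanced. By Lemma 3(ii), it is a symmetric equilibrium. No other point of the diagonal is balanced, because $D$ is injective and $u_1=x_1+g_1$ is determined by the efforts. By connectedness, $\mu\mathbf 1$ overshoots for all $\mu>\mu^*$ and stalls for all $\mu<\mu^*$.

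Choose a date $T$ at which the symmetric path has $u_T\in(0,\lambda)^n$. There is $\varepsilon>0$ such that the same holds for all initial vectors within $2\varepsilon$ of $\mu^*\mathbf 1$ in the maximum norm. By openness, for all sufficiently small $\zeta$ with $\zeta_n=0$, the vector $\zeta+(\mu^*+\varepsilon)\mathbf 1$ overshoots and $\zeta+(\mu^*-\varepsilon)\mathbf 1$ stalls. Some point between them is balanced. Its path has $h_T=0$, so $u_{T+1}=m_{T+1}\mathbf 1$. By Lemma 3(ii), it is an equilibrium with $D=(\zeta_1,\dots,\zeta_{n-1})$. ■

Theorem 3(i) of Hu and Zou (2025) thus fails whenever Assumption 1 holds. Step 5 of their proof derives what is here $x_{i,t+1}=m_{t+1}$ for an agent who is interior in periods $t$ and $t+1$, and then applies it to all agents. It need not hold for an idle agent, or in an agent's first period of work. For instance, suppose one agent follows an interior single-agent plan. His effort from period 2 on equals the pace, which is therefore positive. By (6), all the others strictly prefer to remain idle.

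We now determine which divisions occur. Write $r_{i,t}=\sum_{s>t}x_{i,s}$ for the remaining workload, and $M_t=\sum_{s>t}m_s$ for $t\ge1$.

**Theorem 2** *(i) Under Condition I, every $w\in\mathcal W$ is the workload vector of exactly one equilibrium, and the map $x\mapsto w$ is a homeomorphism from $\mathcal E$ onto $\mathcal W$. In each equilibrium,*

$$x_{i,t}=P(r_{i,t-1}-M_t). \tag{8}$$

*Each agent has a date $T_i\in\mathbb N\cup\{\infty\}$ before which he is either always idle or always at full time, and after which he exerts the common effort $m_t\in(0,\lambda)$.*

*(ii) Every division arises in equilibrium at every prior in $(\eta_{\min},1)$ if and only if*

$$\delta\,[1+\lambda(\gamma-1)]\le e^\lambda. \tag{9}$$

**Proof.** (i) We proceed in three steps.

*Step 1: the interest factor is irrelevant.* Consider a balanced $\theta$-path. By Lemma 2(ii), $0<m_{t+1}<\lambda$. If $h_{i,t}\le0$, then $u_{i,t+1}\le m_{t+1}$, so $x_{i,t+1}\le m_{t+1}$ and $h_{i,t+1}\le0$. The same holds with these four inequalities reversed. By induction,

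$$h_{i,t}\le0\ \Rightarrow\ x_{i,s}\le m_s\ \ \forall s>t,\qquad h_{i,t}\ge0\ \Rightarrow\ x_{i,s}\ge m_s\ \ \forall s>t. \tag{10}$$

Taking $T_i$ to be the first date with $h_{i,t}=0$ gives the stated pattern of efforts.

Now let $\tilde h$ be any convergent sum of the terms $x_{i,s}-m_s$, $s>t$, with positive weights. By (10), $\tilde h>0$ forces $h_{i,t}>0$, and $\tilde h<0$ forces $h_{i,t}<0$. Therefore

$$x_{i,t}=P(x_{i,t}+\tilde h). \tag{11}$$

With the weights in (6), this shows that every balanced 0-path is an equilibrium. With unit weights, it shows that every equilibrium satisfies (8).

*Step 2: uniqueness.* In an equilibrium, put $\tilde u_{i,t}=r_{i,t-1}-M_t$. Then $x_{i,t}=P(\tilde u_{i,t})$ and $\tilde u_{i,t+1}=m_{t+1}+\tilde u_{i,t}-x_{i,t}$. So the equilibrium is the 0-path from $w-M_1\mathbf 1$, and this path is balanced because $R_t>0$ and $k_t>0$. Two equilibria with the same $w$ thus have ordered initial vectors. They coincide by Lemma 2(iii).

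*Step 3: existence.* Given $w\in\mathcal W$, choose $\mu$ so that the 0-path from $w+\mu\mathbf 1$ is balanced. By Step 1, it is an equilibrium. Let $\hat w$ be its workload vector and put $\xi=\mu+M_1$. Summing (7) gives

$$\lim_{t\to\infty}h_{i,t}=w_i+\xi-\hat w_i.$$

If $h_{i,t}\ge0$ at some date, it remains nonnegative. It is then eventually zero, since full-time work cannot last forever, and so $\hat w_i=w_i+\xi$. Otherwise agent $i$ never works, and $\hat w_i=0\ge w_i+\xi$. In both cases $\hat w_i=\max\{w_i+\xi,0\}$. Both $w$ and $\hat w$ sum to $R_0>0$, so $\xi=0$ and $\hat w=w$.

Finally, the workloads are lower semicontinuous on $\mathcal E$ and have a constant sum, so they are continuous. A continuous bijection from the compact set $\mathcal E$ to $\mathcal W$ is a homeomorphism.

(ii) Inequality (9) implies Condition I at every prior. If (9) fails, take $\eta_0<1$ with $\eta_0>(e^\lambda-\delta)/(\delta c)$. If only agent 1 worked, we would have $q_t\ge q_0e^{-\lambda t}$, and (2) would give

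$$g_{2,1}\ge\frac{\delta c}{e^\lambda-\delta}-\frac1{\eta_0}>0.$$

Agent 2 would then deviate, so the division $(R_0,0,\dots,0)$ does not arise. ■

Inequality (9) does not involve team size, and it always holds when $\gamma\le2$. Under it, a team that agrees on its shares of the work needs no contract to enforce them, and the shares determine the entire schedule.

The symmetric equilibrium is also fragile. The next result is a dynamic instance of Olson's (1965) observation that the member with the most at stake bears a disproportionate burden.

**Proposition 1** *Let the agents have distinct stakes $\gamma_1>\dots>\gamma_n>1$.*

*(i) In every equilibrium, agent $j$ works in a period only if all agents $i<j$ work full time in that period.*

*(ii) If Assumption 1 and Condition I hold with $\gamma=\gamma_1$, the equilibrium is unique, and agent 1 does all the work.*

**Proof.** See Appendix. ■

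By (i), at most one allocation per period is interior, and this property survives pointwise limits. In the symmetric equilibrium, all allocations are eventually interior. It is therefore not a limit of equilibria of games with distinct stakes.

## 5 Efficient Divisions

Throughout this section we assume Condition II. By (4) and Lemma 2(ii),

$$e^{k_t}<1+\rho(R_0)+\delta\lambda\le e^\lambda,$$

so nobody works full time. Since $M_t$ decreases, (8) gives $r_{i,t}=\min\{w_i,M_t\}$. Agent $i$ thus starts when $M_t$ falls below $w_i$. A *leader*, meaning an agent with the largest workload, works in every period.

Let $\Psi_w:[0,R_0]\to[0,\max_iw_i]$ be the inverse of $M\mapsto\sum_i\min\{w_i,M\}$. It is convex and piecewise linear, with slopes in $[1/n,1]$. For $t\ge1$,

$$M_t=\Psi_w(R_t),\qquad k_{t+1}/n\le m_{t+1}\le k_{t+1}. \tag{12}$$

The lower bound is attained in the symmetric equilibrium. The upper bound is attained in a *solo* equilibrium, where one agent does all the work.

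Let $V$ denote the sum of the agents' payoffs. It is a decreasing affine function of

$$C=\sum_iC_i=\sum_{t\ge1}\delta^{t-1}(1+q^*e^{R_{t-1}})(nc+R_{t-1}-R_t).$$

Differentiating and using (4) gives

$$\frac{\partial C}{\partial R_t}=\delta^tq_t\,[(n-1)c+k_{t+1}-m_{t+1}]. \tag{13}$$

The expression $k_{t+1}-m_{t+1}$ is concave in the sequence $R$, and it is nonnegative at equilibria by (12). It is therefore nonnegative on the segment joining two equilibrium sequences $R$ and $R'$. Let $f_t$ be the average of (13) over that segment. Boundedness and discounting justify termwise differentiation, so

$$C'-C=\sum_{t\ge1}f_t(R'_t-R_t),\qquad f_t\ge\phi\,\delta^t,\qquad \phi:=(n-1)cq^*. \tag{14}$$

**Theorem 3** *Suppose Condition II holds, and consider any equilibrium.*

*(i) $R_t^{\rm solo}\le R_t\le R_t^{\rm sym}$ for all $t$. Thus the probability of a breakthrough by any date is highest in a solo equilibrium and lowest in the symmetric equilibrium.*

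*(ii) $V^{\rm sym}\le V\le V^{\rm solo}$, and $V^{\rm sym}<V^{\rm solo}$.*

*(iii) If the equilibrium is asymmetric, a leader is strictly worse off than in the symmetric equilibrium.*

**Proof.** (i) Take two equilibria with $R_t>R'_t$ for some $t$. The difference is zero at date 0 and tends to zero, so it has a positive maximum at some $t\ge1$. At that date, $k_t\le k'_t$ and $k_{t+1}\ge k'_{t+1}$. By (4), $m_{t+1}<m'_{t+1}$.

If the primed equilibrium is symmetric, (12) gives $m'_{t+1}=k'_{t+1}/n\le k_{t+1}/n\le m_{t+1}$. If the unprimed equilibrium is solo, it gives $m'_{t+1}\le k'_{t+1}\le k_{t+1}=m_{t+1}$. Both are contradictions.

(ii) Apply (i) and (14). The solo and symmetric sequences $R$ differ, because $m_2=k_2>0$ in one and $m_2=k_2/n$ in the other. This gives the strict inequality.

(iii) Let agent 1 be a leader, with cumulative effort $X_t=\sum_{s\le t}x_{1,s}$. His first effort is interior, so $g_{1,1}=0$. Substituting (2) into (1) gives

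$$C_1=\frac c{1-\delta}+1+q_0(1+c)+q_0X_1+(1-\delta)\sum_{t\ge1}\delta^{t-1}X_t.$$

He has the largest cumulative effort at every date. Hence $X_t\ge(R_0-R_t)/n\ge(R_0-R_t^{\rm sym})/n$, and the first inequality is strict at some date if the equilibrium is asymmetric. The same cost formula holds in the symmetric equilibrium, which proves the claim. ■

Apply (i) to the division in which $j<n$ agents share the work equally. It shows that, in symmetric equilibrium, a team of $j$ is at least as likely as a team of $n$ to succeed by any date. Proposition 4 of Hu and Zou (2025) makes this comparison only for an arm known to be good.

Between the two extremes, inequality can be harmful. Say that $w'$ *equalizes $w$ within* a set $J$ of agents if $w'_i=w_i$ outside $J$ and $(w'_j)_{j\in J}$ is obtained from $(w_j)_{j\in J}$ by a doubly stochastic matrix. Write $V(w)$ for total payoff in the equilibrium with workloads $w$.

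**Theorem 4** *Suppose Condition II holds and $n\ge3$. There is a date $T$, depending only on $(n,\delta,\lambda,\gamma,\eta_0)$, with the following properties.*

*(i) Suppose the agents in $J$ do no work in periods $1,\dots,T$ of the equilibrium with workloads $w$. If $w'$ equalizes $w$ within $J$, then $V(w')\ge V(w)$. The inequality is strict unless the two equilibria have the same total effort in every period. In particular, it is strict if $w'$ has more positive entries than $w$.*

*(ii) Fix $w_1$ with $R_0-R_T^{\rm solo}/n\le w_1<R_0$. Among equilibria in which agent 1 has this workload, total payoff is highest when the others share the remainder equally and lowest when one of them takes all of it. These two payoffs are different.*

**Proof.** See Appendix. ■

Moving work from a busier follower to a less busy one lets the first join later and makes the second join earlier. Each arrival gives the incumbents another colleague on whom to free ride. The transfer therefore tends to speed up an earlier phase of the project and slow down a later one. The proof shows that, beyond a date common to all equilibria, the earlier gain always outweighs the later loss.

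## 6 Conclusion

Discrete time does not make the equilibrium of the breakthrough bandit game unique. Equilibrium fixes the total amount of experimentation. Under Condition I it leaves the division of that amount entirely free, and the division then fixes the timing. Under Condition II, the equal division is the most pessimistic benchmark for speed and total payoff. A comparison with the symmetric equilibrium therefore gives the largest estimate of what a profit-sharing contract can gain.

Two questions remain open. When Condition I fails, Theorem 1 gives the dimension of the equilibrium set but does not identify the attainable divisions. When Condition II fails, agents may be constrained by their available time, and we have not ranked the equilibria.

## 7 Appendix

**Proof of Lemma 1.** Describe agent $i$'s plan by $z_t=\exp(-\sum_{s\le t}x_{i,s})$, with $z_0=1$. The feasible set, $e^{-\lambda}z_{t-1}\le z_t\le z_{t-1}$ for all $t$, is convex. Let

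$$Q_t=q_0\,\mathbb E\exp\Big(-\sum_{j\ne i}\sum_{s\le t}x_{j,s}\Big).$$

By (1) and summation by parts, his expected cost is

$$\frac c{1-\delta}-(1-\delta)\sum_{t\geq1}\delta^{t-1}\ln z_t+\sum_{t\geq1}\delta^{t-1}Q_{t-1}\Big[cz_{t-1}+z_{t-1}\ln\frac{z_{t-1}}{z_t}\Big].$$

The function $(a,b)\mapsto a\ln(a/b)$ is convex, and $-\ln$ is strictly convex. The cost is therefore strictly convex in $z$. A minimizer exists by compactness and continuity, and it is unique. Any mixed best reply must put probability one on it.

Condition (3) is necessary, as one sees by varying a single effort. Suppose it holds, and consider a deviation in finitely many periods. Along the segment in $z$ from the original plan to the deviation, efforts remain feasible, vary smoothly, and change only in those periods. By (3), the cost has a nonnegative derivative at the start of the segment. Convexity implies that the deviation is unprofitable. Finite deviations are dense, so by continuity no deviation is profitable. ■

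**Proof of Lemma 2.** We use two observations.

(a) Suppose $R_t>0$ and $k_t=0$. Then all $h_{i,t}\le0$ and $m_{t+1}<0$, so all $u_{i,t+1}<0$. The path stalls, and by induction nobody works again.

(b) Suppose $R_t\le0$ and $k_t>0$. Then $m_{t+1}\ge k_t$. An agent who works at $t$ has $h_{i,t}\ge0$, so $k_{t+1}\ge\min\{\lambda,k_t\}$. By induction, $R_s\to-\infty$.

*Part (i).* Both sets are open because $(u_t,R_t)$ is continuous in $u_1$. They are disjoint by (a), since $R_t$ is nonincreasing. For sufficiently negative $\mu$, the path stalls at date 1. Since $m_{t+1}\ge-\beta/\delta$, we have $u_{i,t+1}\ge u_{i,t}-\lambda-\beta/\delta$ whenever $u_{i,t}\ge\lambda$. For large $\mu$, an agent therefore works full time for more than $R_0/\lambda$ periods, and the path overshoots. Connectedness of the line gives a balanced point. The last assertion follows from (a), and from (b) applied at the first date with $R_t\le0$.

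*Part (ii).* By (b), $R_t>0$ for all $t$. By (a), $k_t>0$ for all $t$. Also $\sum_tk_t\le R_0$, so $k_t\to0$. The law (7) preserves the weak order of the coordinates, so we may let agent 1 have the largest coordinate at all dates. Then $u_{1,t}>0$.

If $x_{1,t}<\lambda$, then $h_{1,t}=0$ and $m_{t+1}=u_{1,t+1}>0$. For all large $t$, this gives $m_t=u_{1,t}=x_{1,t}$. Hence $\max_i u_{i,t}\to0$ and $\sum_t|m_t|<\infty$. By (4), $\rho(R_t)\to0$, so $R_t\to0$. If instead $x_{1,t}=\lambda$, then $\delta m_{t+1}>e^\lambda-1-\rho(R_0)$, which is nonnegative under Condition I.

Finally, suppose $m_{t+1}\ge\lambda$. Everyone who works at $t$ then works full time at $t+1$. Thus $k_{t+1}\ge k_t$, and (4) gives $m_{t+2}\ge m_{t+1}$. By induction, $k_s\ge k_t>0$ for all $s\ge t$, a contradiction.

*Part (iii).* Suppose $u'_t\ge u_t$ and $R'_{t-1}\le R_{t-1}$. Both $P(u)$ and $u-P(u)$ are nondecreasing. Hence $x'_t\ge x_t$, $h'_t\ge h_t$, $k'_t\ge k_t$, and $R'_t\le R_t$. For $\theta=0$, (4) and (7) give $u'_{t+1}\ge u_{t+1}$. For $\theta=1$, the same follows from

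$$\delta u_{i,t+1}=e^{k_t}(1+h_{i,t})-1-\rho(R_t)$$

and $1+h_{i,t}\ge0$. By induction, $x'\ge x$. Total effort is $R_0$ on both paths, so $x'=x$. ■

**Proof of Proposition 1.** Lemma 1 and (2) hold with $c_i=\lambda(\gamma_i-1)$ in place of $c$. Total equilibrium effort is finite, since $q_t\to0$ would imply $q_{t-1}g_{i,t}\to-1$ for all $i$.

(i) For $i<j$,

$$q_{t-1}(g_{i,t}-g_{j,t})=\sum_{s>t}\delta^{s-t}q_{s-1}(c_i-c_j+x_{i,s}-x_{j,s}).$$

Efforts tend to zero, so the summands are positive for all large $s$. If they are positive for all $s>t$, then $g_{i,t}>g_{j,t}$. Hence $g_{i,t}>0$ or $g_{j,t}<0$, so $x_{i,t}=\lambda$ or $x_{j,t}=0$. In either case, $c_i-c_j+x_{i,t}-x_{j,t}>0$. Backward induction proves the claim.

(ii) Define $q^*$, $R$ and $m$ using $c=c_1$. Then (5) and (6) hold for agent 1. For agent $j$, (6) holds with $c_j-c_1$ added inside the parentheses.

Suppose $m_{t+1}<0$ for some $t$. Then $R_t>0$, and Condition I gives $k_t<\lambda$. So $g_{1,t}\le0$, and (5) gives $x_{1,t+1}+g_{1,t+1}<0$. Agent 1 is therefore idle at $t+1$, and by (i) so is everyone else. This implies $m_{t+2}<0$. By induction, all later efforts are zero and all later paces are negative. But then (6) gives $g_{1,t+1}>0$, a contradiction. Hence all paces are nonnegative.

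If an agent $j\ge2$ ever works, (i) and finiteness of total effort imply that he has a last working period $t$. There,

$$q_{t-1}g_{j,t}=\sum_{s>t}\delta^{s-t}q_{s-1}(c_j-c_1-m_s)<0,$$

a contradiction. So only agent 1 works, and he plays his unique best reply. This profile is an equilibrium when all stakes equal $\gamma_1$, by Theorem 2. It remains one when the idle agents' stakes are lowered, because this lowers their marginal gains. ■

**Proof of Theorem 4.** Steps 1 and 2 apply to any two equilibria, with workloads $w$ and $w'$.

*Step 1: an exact formula for the cost difference.* Put

$$y_t=R'_t-R_t,\qquad \Delta_t=\Psi_w(R_t)-\Psi_{w'}(R_t).$$

Define three chord slopes, using the left derivative when the endpoints coincide:

- $a_t\in[1,e^\lambda]$ is the slope of the exponential function between $k_t$ and $k'_t$;
- $b_t\in[\beta e^{-R_0},\beta]$ is the slope of $\rho$ between $R_t$ and $R'_t$;
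- $\sigma_t\in[1/n,1]$ is the slope of $\Psi_{w'}$ between $R_t$ and $R'_t$.

Since $\Psi_{w'}$ is convex and both $R_t$ and $R'_t$ decrease, $\sigma_{t+1}\le\sigma_t$. By (12), $M'_t-M_t=\sigma_ty_t-\Delta_t$. Subtracting the two versions of (4), with $m_{t+1}=M_t-M_{t+1}$, gives

$$(\mathcal Ly)_t:=(a_t+b_t+\delta\sigma_t)y_t-a_ty_{t-1}-\delta\sigma_{t+1}y_{t+1}=\delta(\Delta_t-\Delta_{t+1}) \tag{15}$$

for $t\ge1$, where $y_0=0$.

Let $B=e^\lambda+\beta+1$, and write $\mathcal L=B(I-N)$. The matrix $N$ is nonnegative, with row sums at most $1-\beta e^{-R_0}/B<1$. Thus $\mathcal L$ is invertible on bounded sequences. With the summable sequence $f$ from (14), the row vector $p=B^{-1}\sum_{j\ge0}fN^j$ is summable and satisfies

$$p\mathcal L=f,\qquad p_t\ge f_t/B\ge\phi\delta^t/B. \tag{16}$$

Put $p_0=0$ and $d_t=p_t-p_{t-1}$. All the series below converge absolutely, so (14)–(16) give

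$$C'-C=\sum_{t\ge1}p_t(\mathcal Ly)_t=\delta\sum_{t\ge1}\Delta_t\,d_t. \tag{17}$$

*Step 2: $d_t<0$ beyond a uniform date.* By Theorem 3(i), both $R_t$ and $R'_t$ are at most $R^{\rm sym}_t$, which tends to zero. Hence, uniformly over all pairs of equilibria,

$$a_t\to1,\qquad b_t\to\beta,\qquad f_t/\delta^t\to\phi.$$

Put $\omega_t=a_t-a_{t+1}+b_t$. There is therefore a date $T_0\ge1$, independent of the pair, such that for all $t\ge T_0$ we have $\omega_t>0$ and the numbers $\bar p_t=f_t/\omega_t$ satisfy

$$0<\bar p_{t+1}<\bar p_t\le2\phi\delta^t/\beta.$$

For these $t$, column $t$ of $p\mathcal L=f$ reads

$$a_{t+1}d_{t+1}=\delta\sigma_td_t+\omega_t(p_t-\bar p_t). \tag{18}$$

We claim that, for $t\ge T_0$,

$$d_{t+1}\ge0\ \Rightarrow\ p_t<\bar p_t. \tag{19}$$

Otherwise $p_{t+1}\ge p_t\ge\bar p_t>\bar p_{t+1}$, and (18) gives $d_{t+2}>0$. By induction, $p$ is positive and nondecreasing from $t$ on. This contradicts summability and proves (19). Together, (18) and (19) show that $d_t<0$ implies $d_{t+1}<0$ for $t\ge T_0$.

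Choose $T>T_0$ with $2\delta^T/\beta<\delta^{T_0}/B$. If $d_{T+1}\ge0$, then $d_t\ge0$ for all $T_0\le t\le T+1$. By (16) and (19),

$$\phi\delta^{T_0}/B\le p_{T_0}\le p_T<\bar p_T\le2\phi\delta^T/\beta,$$

a contradiction. Hence $d_t<0$ for all $t>T$.

*Step 3: part (i).* The agents in $J$ have $w_j\le M_T$, and therefore also $w'_j\le M_T$. By concavity of $\min\{\cdot,M\}$,

$$\sum_i\min\{w'_i,M\}\ge\sum_i\min\{w_i,M\},$$

with equality for $M\ge M_T$. So $\Delta_t\ge0$ for all $t$, and $\Delta_t=0$ for $t\le T$. By (17) and Step 2, $C'\le C$, strictly unless $\Delta\equiv0$. If $\Delta\equiv0$, then (15) gives $y\equiv0$, so total effort is the same in every period.

For small $R$, $\Psi_w(R)$ equals $R$ divided by the number of positive entries of $w$. If $w'$ has more positive entries, then $\Delta_t>0$ for large $t$, and the inequality is strict.

*Step 4: part (ii).* In any equilibrium with the given $w_1$, Theorem 3(i) and (12) imply, for $j\ge2$,

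$$w_j\le R_T^{\rm solo}/n\le R_T/n\le M_T.$$

Part (i) thus applies with $J=\{2,\dots,n\}$. The equal split of $R_0-w_1$ equalizes every split, and every split equalizes the one that gives the whole remainder to a single agent. Since $n\ge3$ and $w_1<R_0$, the equal split has more positive entries than that one, so the two payoffs differ. ■
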